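# Part-Wise Aggregation Is Complete: A Speedup Theorem for Known Topologies via Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove a converse to the low-congestion shortcut framework. On a known network $G$ with $n$ nodes and $m$ edges, a problem that reduces to polylogarithmically many *part-wise aggregations* can be solved in $\widetilde O(\mathrm{SQ}(G))$ rounds, where $\mathrm{SQ}(G)$ is the shortcut quality. We show that such a reduction is also necessary.

Specifically, consider any problem whose input is a labeled subgraph of the network. If it can be solved in $\mathrm{poly}(\mathrm{SQ}(G),\log n)$ rounds on every known network, then it can be solved on every known network with polylogarithmically many local rounds and aggregations. Its complexity therefore drops automatically to $\widetilde O(\mathrm{SQ}(G))$ rounds and $\widetilde O(m)$ messages.

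Moreover, we show that *$\rho$-congested* aggregation, which was introduced for distributed Laplacian solvers, reduces to the ordinary primitive. Our randomized reduction uses $\widetilde O(\rho)$ local rounds and aggregations when the topology is known, and $\rho\, n^{o(1)}$ when it is not.

Our main technical contribution is a structure theorem. Every connected graph contains $O(\log^7 n)$ fixed families of node-disjoint paths such that joining the ends of each path by an edge makes the shortcut quality polylogarithmic. This also gives a randomized polynomial-time polylogarithmic approximation of $\mathrm{SQ}(G)$.

## 1 Introduction

*Low-congestion shortcuts* [GH16] are the standard route to distributed algorithms that adapt to their network. Global problems such as minimum spanning tree need $\widetilde\Omega(\sqrt n+D)$ rounds of CONGEST on some networks of diameter $D$ [DHK+12], but many networks allow much faster algorithms. The framework finds them by reducing the problem to *part-wise aggregation*, in which disjoint connected sets of nodes each compute a sum or a minimum. When the topology is known (Supported-CONGEST), this primitive takes $\widetilde O(\mathrm{SQ}(G))$ rounds, and many problems need $\widetilde\Omega(\mathrm{SQ}(G))$ rounds on every network [HWZ21]. The resulting algorithms are *universally optimal*. Examples include spanning trees, approximate shortest paths [ZGY+22] and minimum cuts [GZ22].

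Laplacian systems did not fit this pattern. Anagnostides ⓡ Lenzen ⓡ Haeupler ⓡ Zuzic ⓡ Gouleakis [ALHZG23] brought the solver of [FGL+21] within an $n^{o(1)}\log(1/\varepsilon)$ factor of $\mathrm{SQ}(G)$ on known networks, but found no reduction to part-wise aggregation. Instead, they introduced a *$\rho$-congested* primitive in which each node may belong to $\rho$ parts. They also showed that, already for $\rho=2$ on a grid, the parts cannot be divided into $o(\sqrt n)$ ordinary instances. This suggests the following question.

> *Is aggregation over overlapping parts more powerful than aggregation over disjoint parts?*

A broader issue lies behind it. The parameter $\mathrm{SQ}(G)$ describes the cost of one particular primitive. Other problems might attain the same bound through unrelated methods, or have an intrinsic complexity such as $\mathrm{SQ}(G)^2$.

> *Does every problem whose complexity is polynomial in the shortcut quality reduce to part-wise aggregation?*

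For known topologies we answer the first question negatively, up to polylogarithmic factors. We answer the second positively for all problems whose input is a labeled subgraph. The first answer persists, up to an $n^{o(1)}$ factor, when the topology is unknown.

### 1.1 Overview of our Contributions and Techniques

We measure reductions in *steps*. A step is either one CONGEST round or one ordinary part-wise aggregation.

#### 1.1.1 Completeness of Part-Wise Aggregation

A *linkage* is a family of node-disjoint paths. For a list $\mathcal L$ of linkages in $G$, let $G+\mathcal L$ be the graph obtained by making the two ends of each path adjacent. One round on $G+\mathcal L$ takes $|\mathcal L|+1$ steps on $G$.

**Theorem 1.1 (Universal Linkages).** *There is a constant $c$ such that every connected $n$-node graph $G$ has a list $\mathcal L$ of $O(\log^7 n)$ linkages with $\mathrm{SQ}(G+\mathcal L)\le c\log^c n$. Such a list can be computed with high probability in polynomial time.*

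Call a problem *monotone* if an instance on $G$ remains an instance, with the same valid outputs, when communication edges are added to $G$. This holds whenever the input is a labeled subgraph of the network and the valid outputs depend only on that subgraph. Connectivity, distance, cut, flow and Laplacian problems on weighted subgraphs are monotone. So is congested aggregation.

**Theorem 1.2 (Speedup).** *Suppose that a monotone problem can be solved in $f(\mathrm{SQ}(G),n)$ rounds of Supported-CONGEST on every network $G$, where $f$ is nondecreasing in its first argument. Let $F:=f(c\log^c n,n)$. Then, on every known network $G$, the problem can be solved*

1. *in $\widetilde O(F)$ steps, aggregating only over the linkages of Theorem 1.1;*
2. *in $\widetilde O(F\cdot \mathrm{SQ}(G))$ rounds with $\widetilde O(Fm)$ messages.*

*The transformation introduces no randomness and no error.*

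**Corollary 1.3 (Completeness).** *For a monotone problem and algorithms that succeed with high probability, the following are equivalent. On every known network $G$, the problem can be solved in (a) $\mathrm{poly}(\mathrm{SQ}(G),\log n)$ rounds; (b) $\widetilde O(\mathrm{SQ}(G))$ rounds; (c) $\widetilde O(1)$ steps.*

The definition of $\mathrm{SQ}(G)$ maximizes over exponentially many partitions. Theorem 1.1 identifies a few linkages among which one is nearly the hardest.

**Corollary 1.4.** *The shortcut quality of a connected graph can be approximated within a polylogarithmic factor in randomized polynomial time.*

To prove Theorem 1.1, we maintain nested sets of terminals and give each terminal a probability distribution. Whenever two nearby terminals hold very different distributions, we join them by a path and average the distributions. Entropy bounds both the number of paths and the number of hops needed to route over them. Exponential node weights keep the paths from overlapping heavily. It then remains to make them disjoint.

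#### 1.1.2 Removing Congestion

**Theorem 1.5.** *For $\rho\le\mathrm{poly}(n)$, any $\rho$-congested part-wise aggregation can be solved with high probability*

1. *in $\rho\, n^{o(1)}$ steps, with no knowledge of the topology;*
2. *in $\widetilde O(\rho)$ steps, if the topology is known.*

Theorem 4.2 of [ALHZG23] solves Laplacian systems in $n^{o(1)}\mathcal Q\log(1/\varepsilon)$ rounds of any model that includes CONGEST and performs $\rho$-congested aggregation in $O(\rho^{O(1)}\mathcal Q)$ rounds. Thus we obtain the reduction that was missing there.

**Corollary 1.6.** *A Laplacian system with polynomially bounded integer weights can be solved to accuracy $\varepsilon$ with high probability in $n^{o(1)}\log(1/\varepsilon)$ steps, with no knowledge of the topology.*

On networks of minor density $\delta$, a step takes $\widetilde O(\delta D)$ CONGEST rounds [GH21]. Congested aggregation therefore takes $\rho\delta D\,n^{o(1)}$ rounds. The sharper bound $\widetilde O(\rho\delta D)$ is stated in [ALHZG23, Corollary 3.12]. However, the proof in the arXiv version applies [GH21] to a layered graph whose minor density can be $\Omega(\sqrt n)$. Our bound suffices to justify the Laplacian result for these networks.

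We avoid the grid obstruction because our linkages need not follow the given parts. Overlapping oriented paths can be rearranged into a few linkages, at the price of scrambling their endpoints. We choose the orientations so that the scrambled connections form expanders containing the original pairs, and then route inside those expanders.

### 1.2 Further Related Work

Our starting point is [ALHZG23], whose Lemma 3.13 uses integrality of single-commodity flow to obtain disjoint paths. That argument bounds a graph parameter. We use the same principle inside a reduction. The Minor-Aggregation model [ZGY+22, GZ22] is an interface to aggregation that also requires node-disjoint parts. Deterministic universally optimal aggregation on known networks is due to [HPR+24]. On unknown networks, [HRG22] achieves $\mathrm{poly}(\mathrm{SQ}(G))\,n^{o(1)}$ rounds. Simultaneous round and message bounds for particular problems appear in [HHW18, EG26].

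The closest relatives of Theorem 1.1 are low-step flow shortcuts [HHL+24, HLSW25] (see also [BFP+25]) and vertex expander hierarchies [LPS25]. Flow shortcuts also preserve lengths, which we do not need. To our knowledge, these works do not give polylogarithmic hop count and congestion using edges realized by polylogarithmically many linkages.

We borrow several ideas. Section 3 uses the cut-matching game [KRV09], which was applied to disjoint paths in [RZ10]. It also uses Euler splitting [Gab76, Coh95]. The entropy potential comes from [KKOV07]; see [HHG25] for a hop-constrained version. Section 4 uses exponential weights [AAP93] and region growing [LR99], with charges to the smaller side as in [CZ20].

## 2 Preliminaries

**General notation.** The network $G=(V,E)$ is connected and has $n\ge2$ nodes. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $n$. A family of paths has *load* $\rho$ if each node lies on at most $\rho$ of them. Its *congestion* is defined in the same way for edges. All loads are at most $\mathrm{poly}(n)$.

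**Communication models.** In each CONGEST round, neighbors exchange $O(\log n)$-bit messages. Nodes have $O(\log n)$-bit identifiers, know $n$ and $\rho$, and perform unrestricted local computation. In Supported-CONGEST they also know $G$.

In a *$\rho$-congested part-wise aggregation*, we are given connected sets $P_1,\dots,P_k\subseteq V$, with each node in at most $\rho$ of them. A node knows the identifier of each of its parts and holds an $O(\log n)$-bit value for it. All members of a part must learn the combination of its values under a commutative and associative operation. The ordinary problem is the case $\rho=1$.

One aggregation lets the ends of all paths in a linkage exchange messages. If nodes know only their incident edges in a subgraph, they can compute component identifiers in $O(\log n)$ steps with high probability. To do so, they start from singleton parts. Each part repeatedly flips a coin, and a tails part merges into an adjacent heads part if it has one.

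**Low-congestion shortcuts.** A *shortcut* for disjoint connected parts assigns a subgraph $H_i$ to each $P_i$. Its *dilation* is the largest diameter of a graph $G[P_i]\cup H_i$. Its *congestion* is the largest number of the $H_i$ containing one edge. Its *quality* is the sum of the two. The parameter $\mathrm{SQ}(G)$ is the smallest quality that can be achieved for every choice of parts.

**Theorem 2.1** ([HWZ21]; [ALHZG23, Corollary 3.12]). *In Supported-CONGEST, $\rho$-congested part-wise aggregation can be solved with high probability in $\widetilde O(\rho\,\mathrm{SQ}(G))$ rounds.*

**Virtual graphs.** Every node of a *virtual graph* $W$ has a *host* in $G$, and adjacent nodes have equal or adjacent hosts. The graph has *load* $\rho$ if each host has at most $\rho$ virtual nodes. It is *thin* if its maximum degree is at most two, in which case a round on $W$ takes $O(\rho)$ rounds on $G$. A path component with at least two nodes is a *strand*, and its ends are *ports*.

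**Entropy.** We write $\mathrm{Ent}$ for entropy with natural logarithms and $\mathrm{TV}$ for total variation distance. To *average* two distributions is to replace both by their mean. By concavity, this never decreases their total entropy.

**Fact 2.2.** *If $\mathrm{TV}(p,q)\ge\frac12$, then $\mathrm{Ent}\big(\frac{p+q}2\big)\ge\frac{\mathrm{Ent}(p)+\mathrm{Ent}(q)}2+\frac18$.*

*Proof.* The gain is the mean of the relative entropies of $p$ and $q$ with respect to $(p+q)/2$. By Pinsker's inequality, each is at least $2(1/4)^2$. ∎

**Expanders.** An *$(\epsilon,\phi)$-decomposition* partitions a graph into clusters with at most an $\epsilon$ fraction of the edges between them. Each cluster is a single node or induces a subgraph of conductance at least $\phi$.

**Theorem 2.3.** *The following hold for graphs with at most $N$ nodes.*

1. ([KVV04, LR99]) *A decomposition with $1/\phi=\mathrm{poly}(\epsilon^{-1}\log N)$ can be found in polynomial time. In a graph of conductance $\phi$, any disjoint pairs of nodes can be joined by paths of length and congestion $\mathrm{poly}(\phi^{-1}\log N)$.*
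2. ([CS20]) *In CONGEST, a decomposition with $1/\phi=\mathrm{poly}(1/\epsilon)N^{o(1)}$ can be found in $\mathrm{poly}(1/\epsilon)N^{o(1)}$ rounds. In a graph of conductance $\phi$, disjoint pairs of nodes that know each other's identifiers can exchange messages in $\mathrm{poly}(1/\phi)N^{o(1)}$ rounds.*

## 3 Uncrossing Congested Paths

This section replaces the strands of a thin graph by linkages. We assume, by rounding up, that the load is $\rho=2^s$.

### 3.1 Splitting a Flow

We first allow the endpoints to be scrambled. The random breaks in the following procedure will make it possible to run it distributedly.

**Lemma 3.1.** *Suppose that $k'$ strands, each with at most $\ell$ nodes, are oriented from a red port to a blue port. There is a randomized procedure that returns $\rho$ linkages and a matching $M$ between red and blue ports, with $\mathbb E|M|\ge\frac{31}{32}k'$. Each matched pair has its own path in one of the linkages, joining the hosts of its two ports.*

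*Proof.* A *flow* is a directed multigraph on $V$ together with additional sources and sinks, each incident to a single arc. Arcs between distinct nodes of $V$ follow edges of $G$. The flow is *$t$-bounded* if each node of $V$ has equal in-degree and out-degree, both at most $t$.

Turn each oriented strand into a walk that starts at its red port, visits the hosts of its nodes, and ends at its blue port. Omit loops. These walks form a $\rho$-bounded flow with at most $2k'\ell$ arcs.

Let $p:=1/(256\ell(s+1))$. We split a $2t$-bounded flow as follows.

1. Add a loop at each node of $V$ with odd in-degree. At each node of $V$, pair up the arc heads and separately pair up the arc tails.
2. *Break* each pair independently with probability $p$.
3. Give each arc a bit so that the two arcs of every unbroken pair get different bits.
4. If a broken pair of heads at $v$ has equal bits, redirect one of its arcs to a new dummy sink. Then add an arc with the other bit from a new dummy source to $v$. Treat tails symmetrically.
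5. Delete the remaining loops and separate the arcs by their bits.

The constraints in item 3 form paths and cycles. Head pairs and tail pairs alternate along a cycle, so all cycles are even and the constraints can be satisfied. After item 4, each pair contributes one arc with each bit. Hence both resulting flows are $t$-bounded. After $s$ stages we have $\rho$ flows, each $1$-bounded.

Suppose that a stage starts with $A$ arcs over all its flows. It adds at most $A$ loops and forms at most $2A$ pairs. A broken pair creates at most one dummy sink. It also adds at most two arcs for the next stage, counting a loop that survives by being redirected. The expected number of arcs is therefore always at most $(1+4p)^s\cdot 2k'\ell\le4k'\ell$. It follows that the expected number of dummy sinks is at most $s\cdot2p\cdot4k'\ell\le k'/32$.

In a $1$-bounded flow, following the arcs from the sources gives node-disjoint paths that end at distinct sinks. We keep those that run from a red port to a blue port. Each dummy sink loses at most one red port. ∎

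### 3.2 The Uncrossing Game

We now recover the original pairs. The game consists of $O(\log n)$ *epochs*, each with $R=\Theta(\log n)$ iterations. An epoch starts with the $k$ strands that are not yet settled and an empty multigraph $J$ on their $2k$ ports. Each iteration does the following.

1. Compute an $(\epsilon,\phi)$-decomposition of the simple graph underlying $J$, with $\epsilon:=1/(100R^2)$. A strand with both ports in one cluster is *settled* by that cluster. It stays in play until the epoch ends.
2. Color each cluster red or blue, independently and uniformly.
3. Orient each strand with differently colored ports from red to blue. Apply Lemma 3.1 and add the matching $M$ to $J$.

**Lemma 3.2.** *With high probability, the game settles every strand.*

*Proof.* It suffices to show that an epoch settles at least half of its strands with high probability. For the analysis, give each port $a$ a distribution $q_a$ on the ports, initially concentrated at $a$. Average $q_a$ and $q_b$ whenever an edge $ab$ is added to $J$. The potential $\Phi:=\sum_a\mathrm{Ent}(q_a)$ is nondecreasing and is at most $2k\ln(2k)$.

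Call an iteration *open* if fewer than $k/2$ strands have both ports in one cluster. Condition on an open iteration and on its history up to the coloring. In expectation, at least $k/4$ strands are oriented, so $\mathbb E|M|\ge k/5$. Since $|M|\le k$, we have $|M|\ge k/10$ with probability at least $1/10$.

We claim that $\Phi$ then increases by at least $k/80$. The multigraph $J$ has at most $Rk$ edges, with multiplicities at most $R$. Thus at most $k/100$ of its edges join different clusters.

Let $e_a$ be the mass that $q_a$ places outside the current cluster of $a$. Keep the clusters fixed and replay the earlier averaging operations. An edge inside a cluster preserves $\sum_a e_a$, and an edge between clusters increases it by at most one. Hence $\sum_a e_a\le k/100$, and at most $k/25$ ports have $e_a>1/4$.

At least $k/20$ edges $ab$ of $M$ avoid these ports. The ends of such an edge lie in different clusters, so $\mathrm{TV}(q_a,q_b)\ge1/2$. By Fact 2.2, each adds at least $1/4$ to $\Phi$. This proves the claim.

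Such an increase can occur at most $160\ln(2k)$ times. For a sufficiently large constant in $R$, a Chernoff bound shows that with high probability some iteration is not open. ∎

**Corollary 3.3.** *Given a family of paths of load $\rho$ in $G$, we can compute in randomized polynomial time a list $\mathcal L$ of $O(\rho\log^2n)$ linkages with the following property. With high probability, the ends of the given paths can be joined in $G+\mathcal L$ by paths of length $\widetilde O(1)$ and congestion $\widetilde O(\rho)$.*

*Proof.* Regard the nontrivial paths as strands, and play the game using Theorem 2.3(1). Route each strand inside the first cluster that settled it. These routes have length $\widetilde O(1)$. Over all iterations, they use each edge of each $J$ only $\widetilde O(1)$ times.

Now map ports to their hosts. An edge of $J$ becomes a node or an edge of $G+\mathcal L$. An edge of $G+\mathcal L$ arises in this way at most once per linkage. ∎

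### 3.3 Unknown Topologies

Playing the game distributedly requires communication along overlapping paths, which is the problem we want to solve. We resolve this by recursion on the path length. The key point is that, after the game, communication uses only the new linkages. Its cost does not depend on the depth of the recursion.

A round on $J$ takes $\widetilde O(\rho)$ steps, and clusters have diameter $\widetilde O(1/\phi)$. Let $\sigma:=\lceil C\log n\rceil$ for a sufficiently large constant $C$. By Theorem 2.3(2), we can fix $U=n^{o(1)}$ so that each of the following takes at most $\rho U$ steps:

- computing all decompositions, cluster identifiers and colors of one game, and labeling the paths in its linkages;
- exchanging messages between the ports of every strand after the game, using the clusters that settled them;
- simulating $\sigma$ rounds on a thin graph of load $\rho$.

To *wire* a thin graph is to preprocess it so that each later exchange between the ports of its strands takes at most $\rho U$ steps. Cycles and isolated nodes are ignored. Let $\rho B(\ell)$ bound the cost of wiring, with high probability, a thin graph of load $\rho$ whose components have at most $\ell$ nodes. We may take $B(\sigma)=0$.

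The next two lemmas use standard arguments and are proved in Appendix A.

**Lemma 3.4.** *Let $\ell\ge\sigma$ and $\lambda\ge1$. Consider a thin graph of load $\rho$ whose components have at most $\lambda\ell$ nodes. We can aggregate over its components with high probability in $\widetilde O(\rho(B(\ell)+\lambda U))$ steps.*

**Lemma 3.5.** *A $\rho$-congested aggregation reduces to $\widetilde O(\rho)$ rounds and $O(\log^2n)$ aggregations over the components of thin graphs. These graphs have load $\rho$ and components with at most $n$ nodes.*

**Lemma 3.6.** *For $\ell\ge\sigma$ and $K\ge1$, we have $B(K\ell)=\widetilde O(B(\ell)+KU)$.*

*Proof.* We play the game on a thin graph $W$ whose components have at most $K\ell$ nodes. Apart from local communication and the operations included in $U$, there are three tasks.

*Recognizing settled strands.* One aggregation over $W$ tells each port the identifier and cluster of the other port of its strand.

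*Orienting strands.* Form a virtual graph whose nodes are the ordered pairs $(x,x')$ of adjacent nodes of $W$, where $(x,x')$ has the same host as $x$. Join $(x,x')$ to $(x',x'')$ whenever $x''\ne x$. This graph is thin, has load $2\rho$, and has components with at most $K\ell$ nodes. Each strand gives two components, one for each direction. One aggregation tells a component whether it starts at a red port and ends at a blue port.

*Choosing the bits in Lemma 3.1.* Create a virtual node $(z,b)$ for each arc end $z$ at a node of $V$ and each bit $b$. Join the two ends of an arc with equal bits. Join the two members of an unbroken pair with opposite bits. Taking all flows of one stage together gives a thin graph of load at most $4\rho$.

Because pairs are broken independently, the components of this graph have $O(p^{-1}\log n)=\widetilde O(K\ell)$ nodes with high probability. Each connected set of constraints gives two components, which describe its two solutions. We aggregate the minimum identifier in each component and use the solution with the smaller minimum.

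The whole game therefore needs $\widetilde O(1)$ applications of Lemma 3.4, each with load $O(\rho)$ and $\lambda=\widetilde O(K)$. ∎

*Proof of Theorem 1.5(1).* Take $K:=2^{\lceil\sqrt{\log n}\rceil}$ and apply Lemma 3.6 repeatedly, starting from $\ell=\sigma$. After $O(\sqrt{\log n})$ levels we reach some $\ell\ge n$ with
$$B(\ell)\le KU(\log n)^{O(\sqrt{\log n})}=n^{o(1)}.$$
Loads grow by a constant factor per level, so they remain polynomial. There are $n^{o(1)}$ recursive calls, so a union bound covers their failure probabilities. Lemmas 3.4 and 3.5 complete the proof. ∎

## 4 Universal Linkages

The linkages of Section 3 depend on the given paths. We now construct a single family of paths, of small load, that serves every instance. Corollary 3.3 will then make its paths disjoint.

### 4.1 The Construction

Set
$$L:=\lceil\log_2(2n)\rceil,\qquad \gamma:=4\ln(2n+1),\qquad \eta:=\frac1{32\gamma L^2\ln n}.$$
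Given node weights $y$, the *weight* of a set or path is the total weight of its nodes. We use the following form of region growing, proved in Appendix A.

**Lemma 4.1.** *Let $C$ be a connected graph with node weights $y_v\ge1$ of total at most $2n$. Suppose that every path between some nodes $u,w$, possibly equal, has weight greater than $\Delta>0$. Then we can find in polynomial time disjoint node sets $A$ and $Z\neq\emptyset$ such that all neighbors of $A$ lie in $A\cup Z$, and*
$$|A|\le|V(C)|/2,\qquad |Z|\le\gamma\, y(A\cup Z)/\Delta .$$

The construction maintains three kinds of objects:

- a weight $y_v$ for each node, initially $1$, with total $Y$;
- sets $S_1,\dots,S_L$, initially empty;
- a distribution $q^i_v$ on $V$ for each node $v$ and level $0\le i<L$, initially concentrated at $v$.

The *terminal sets* are $X_0:=V$ and $X_i:=S_i\cup\dots\cup S_L$ for $i\ge1$. They are nested. Distinct nodes $s,t\in X_i$ are *$i$-close* if some $s$–$t$ path has at least one inner node and no inner node in $X_{i+1}$.

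We perform the following moves until neither applies.

**Cut.** Suppose that a component $C$ of some $G-S_i$ contains two nodes, possibly equal, such that every path between them in $C$ has weight greater than $2^i$. Apply Lemma 4.1 with $\Delta=2^i$ and add $Z$ to $S_i$.

**Tie.** Suppose that no cut applies and that an $i$-close pair $s,t$ has $\mathrm{TV}(q^i_s,q^i_t)>1/2$. Choose a path $T$ of weight at most $2^{i+1}$ from a neighbor of $s$ to a neighbor of $t$. Record a level-$i$ *tie* $st$ with *track* $T$. Average $q_s^i$ and $q_t^i$, and multiply $y_v$ by $1+\eta$ for every $v\in T$.

The track exists because the inner nodes of a path witnessing closeness lie in one component of $G-S_{i+1}$, to which no cut applies.

**Lemma 4.2.** *The construction ends in polynomial time, with $X_L=\emptyset$. The tracks have load $\Lambda=O(\log^5n)$.*

*Proof.* We show by induction on the moves that $Y\le2n$. This also justifies each use of Lemma 4.1. Suppose that the bound held before every move made so far.

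Charge a cut at level $i$ to the nodes of $A\cup Z$, with $v$ paying $\gamma y_v/2^i$. Each time $v$ belongs to $A$, the size of its component in $G-S_i$ at least halves. It belongs to $Z$ at most once. Thus $v$ pays at most $L$ times at this level. Weights never decrease, so $|S_i|\le\gamma LY/2^i$ for the current $Y$. Summing, and using $n\le Y$ for $i=0$, gives
$$|X_i|\le 2\gamma LY/2^i\qquad(0\le i\le L).$$

The sets $X_i$ only grow. Hence only members of $X_i$ have had their level-$i$ distributions changed, and the total entropy at level $i$ is at most $|X_i|\ln n$. By Fact 2.2, each tie adds at least $1/4$. There are therefore at most $4|X_i|\ln n$ ties at level $i$. Each increases $Y$ by at most $\eta2^{i+1}$, so
$$Y\le n+\sum_{i=0}^{L-1}\eta\,2^{i+1}\cdot4\ln n\cdot\frac{2\gamma LY}{2^i}=n+\frac Y2 .$$
This completes the induction.

Since $Y\le2^L$, no cut occurs at level $L$. A node on $r$ tracks has weight $(1+\eta)^r\le2n$, so $r=O(\eta^{-1}\log n)=O(\log^5n)$. Finally, there are at most $nL$ cuts and $4nL\ln n$ ties. Each can be found using shortest paths and comparisons of distributions. For exact arithmetic, we may round $\eta$ down to a power of two. ∎

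### 4.2 Routing over the Tracks

From now on, terminal sets and closeness refer to the final state. Every $i$-close pair then satisfies $\mathrm{TV}(q_s^i,q_t^i)\le1/2$.

**Lemma 4.3.** *For each $i$-close pair there is a distribution over walks that join the pair using at most $32\ln n$ level-$i$ ties. If every node appears at most $r$ times in a multiset of such pairs, then their walks cross each tie at most $4r$ times in expectation.*

*Proof.* Define the *backward walk* from a node $v$ as follows. Scan the level-$i$ ties from newest to oldest. If the walk is at an end of the current tie, it crosses that tie with probability $1/2$. This walk has three properties.

First, its endpoint has distribution $q_v^i$. This follows by induction on the number of ties.

Second, its expected length $a_v$ is at most $4\,\mathrm{Ent}(q^i_v)\le4\ln n$. Initially both $a_v$ and the entropy are zero. Adding a tie $st$ replaces $a_s$ and $a_t$ by their mean plus $1/2$. By Fact 2.2, it replaces the two entropies by at least their mean plus $1/8$. The inequality is therefore preserved at every node.

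Third, suppose that one backward walk starts at each node. The expected number of walks at each node then stays equal to one throughout the scan. Thus each tie is crossed once in expectation.

For a close pair $s,t$, couple the two backward walks so that their endpoints agree with probability at least $1/2$. By Markov's inequality, their total length exceeds $32\ln n$ with probability at most $1/4$. Condition on agreement and on total length at most $32\ln n$, and join the two walks. The conditioning event has probability at least $1/4$, so expected crossing numbers grow by a factor of at most four. The third property gives the stated bound. ∎

Let $H_0$ be obtained from $G$ by making the ends of every track adjacent.

**Lemma 4.4.** *For any family of paths of load $\rho$ in $G$, their ends can be joined in $H_0$ by paths of length $O(\log^2n)$ and congestion $\widetilde O(\rho)$.*

*Proof.* Fix a path $P$ in the family. Let $j<L$ be the largest index for which $P$ meets $X_j$. For $i\le j$, let $a_i$ and $b_i$ be the first and last nodes of $P$ in $X_i$. Since the terminal sets are nested, the sequence
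$$a_0,a_1,\dots,a_j,b_j,\dots,b_1,b_0$$
runs along $P$ from one end to the other.

For $i<j$, both $a_i$ and $a_{i+1}$ lie in $X_i$, and no node strictly between them lies in $X_{i+1}$. They are therefore equal, consecutive on $P$, or $i$-close. The same holds for $b_{i+1},b_i$ at level $i$, and for $a_j,b_j$ at level $j$. Join consecutive nodes by their edge of $P$, and close pairs by Lemma 4.3.

Each path contributes at most two pairs per level. Thus a node appears in at most $2\rho$ pairs at one level, and each tie is crossed at most $8\rho$ times in expectation.

Replace a tie $st$ whose track runs from $u$ to $u'$ by the walk $s,u,u',t$ in $H_0$. Every edge of this walk contains an end of the track. Hence an edge of $H_0$ serves at most $2\Lambda$ ties. Shorten each resulting route to a simple path.

The routes have length $O(\log^2n)$, and each edge lies on at most $\rho+16\rho\Lambda$ of them in expectation. Choose the routes independently for different paths. A Chernoff bound and a union bound over the edges finish the proof. ∎

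### 4.3 Putting Everything Together

*Proof of Theorem 1.1.* Apply Corollary 3.3 to the tracks. This gives a list $\mathcal L$ of $O(\Lambda\log^2n)=O(\log^7n)$ linkages. Let $H:=G+\mathcal L$. The added edges of $H_0$ can be routed in $H$ with length and congestion $\widetilde O(1)$. Together with Lemma 4.4, this gives:

$(\ast)$ *The ends of any family of paths of load $\rho$ in $G$ can be joined in $H$ with length $\widetilde O(1)$ and congestion $\widetilde O(\rho)$.*

Now consider disjoint parts that are connected in $H$. Take a rooted spanning tree of each part and its heavy-light decomposition. From each heavy path $v_0,\dots,v_r$, listed from the top, collect all subpaths from $v_{a2^j}$ to $v_{(a+1)2^j}$ with $a,j\ge0$ and $(a+1)2^j\le r$. These subpaths have load $O(\log n)$ in $H$. Every node can be reached from its root using $O(\log^2n)$ of them and $O(\log n)$ light edges.

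In each collected subpath, replace every edge outside $G$ by its linkage path, and remove cycles. A node lies on at most $|\mathcal L|$ linkage paths, so we obtain a family of load $\widetilde O(1)$ in $G$. Route it using $(\ast)$, and give each part the routes of its own subpaths. This is a shortcut in $H$ with dilation and congestion $\widetilde O(1)$. ∎

*Proof of Theorem 1.2.* Knowing $G$, all nodes choose the same list $\mathcal L$, say the lexicographically first one satisfying Theorem 1.1. By monotonicity, the input is also an instance on $H=G+\mathcal L$. The given algorithm solves it within $F$ rounds on $H$. Each such round takes one round on $G$ and one aggregation per linkage. This proves the first claim.

For the second, regard the paths of one linkage as parts. An optimal shortcut joins their ends by routes of length and congestion at most $\mathrm{SQ}(G)+1$. Whenever a linkage path is shorter than its route, use that path instead. This adds at most one to the congestion and makes the total length at most $n$.

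Packets on simple paths of length and congestion at most $q$ can be scheduled in $O(q)$ rounds [LMR94]. All nodes can compute the same routes and schedule locally. One round on $H$ therefore costs $\widetilde O(\mathrm{SQ}(G))$ rounds and at most $2m+2n|\mathcal L|=\widetilde O(m)$ messages. ∎

*Proof of Corollary 1.3.* Theorem 1.2(1) shows that (a) implies (c). Theorem 2.1 with $\rho=1$ shows that (c) implies (b). Finally, (b) is a special case of (a). ∎

*Proof of Theorem 1.5(2).* Congested aggregation is monotone. Apply Theorem 1.2(1) to the algorithm of Theorem 2.1. ∎

*Proof of Corollary 1.4.* Compute $\mathcal L$ and let $H=G+\mathcal L$. Let $q\ge1$ be the least integer such that, for each linkage, the ends of its paths can be joined in $G$ with length and congestion at most $q$. As above, $q\le\mathrm{SQ}(G)+1$.

Conversely, take any parts in $G$ and a shortcut of quality $\widetilde O(1)$ for them in $H$. Add $H[P_i]$ to the subgraph assigned to $P_i$, which increases the congestion by at most one. Replace each edge outside $G$ by its route. The result is a shortcut in $G$ of quality $\widetilde O(q)$. Hence $q$ and $\mathrm{SQ}(G)$ agree up to a polylogarithmic factor.

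Let $q^*$ be defined like $q$, but with fractional routings. For each candidate value at most $n$, feasibility is a polynomial-size linear program, with flow variables indexed by pair, directed edge and hop number. Thus $q^*$ can be computed in polynomial time. Clearly $q^*\le q$, and independent randomized rounding gives $q=O(q^*+\log n)$. ∎

## 5 Conclusions

We showed that, on known networks, part-wise aggregation captures every monotone problem whose complexity is polynomial in the shortcut quality and $\log n$. It even suffices to aggregate over a short, fixed list of linkages. A lower bound on the number of steps, valid for known topologies, thus applies to arbitrary algorithms on some networks of polylogarithmic shortcut quality, with only a polylogarithmic loss.

For unknown topologies our results are more limited. We remove congestion with an $n^{o(1)}$ overhead, but we do not construct the universal linkages distributedly. Doing so in few steps would extend the completeness theorem to that setting. It would also be interesting to make the overhead in Theorem 1.5(1) polylogarithmic.

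## A Omitted Proofs

### A.1 Proofs from Section 3

*Proof of Lemma 3.4.* We build a skip list on the thin graph $W$. Let $E_0:=E(W)$, and obtain $E_{j+1}$ by keeping each edge of $E_j$ independently with probability $1/2$. Put $W_j:=W-E_j$. Let $j^*$ be the largest integer with $2^{j^*}\sigma\le\ell$.

With high probability, the following hold for all $j\le j^*$.

1. Each component of $W_j$ has at most $2^j\sigma\le\ell$ nodes.
2. Each component of $W_{j+1}$ contains at most $\sigma$ edges of $E_j$.
3. Each component of $W$ contains $O(\lambda\sigma)$ edges of $E_{j^*}$.

The first two follow from a union bound over runs of consecutive edges of $W$ and of $E_j$, respectively. The third follows from a Chernoff bound.

Wire $W_1,\dots,W_{j^*}$. Let $W^+$ be obtained from $W$ by joining the ports of every strand of these graphs. A round on $W^+$ takes $\widetilde O(\rho U)$ steps.

We bound the diameter of the components of $W^+$. For $j<j^*$, a path component of $W_{j+1}$ consists of at most $\sigma+1$ components of $W_j$. Each of them can be crossed from end to end in at most one hop. By induction, every node in a path component of $W_j$, for $j\le j^*$, is within $O(j\sigma)$ hops of one of its ends.

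Now take a component of $W$ that has an edge. Let $j\le j^*$ be the largest index for which it contains an edge of $E_j$. Deleting $E_j$ divides it into paths. There are $O(\lambda\sigma)$ of them, by property 2 if $j<j^*$ and by property 3 otherwise. Its diameter in $W^+$ is therefore $\widetilde O(\lambda)$.

We can now elect a leader, build a breadth-first search tree, aggregate and broadcast in $\widetilde O(\lambda)$ rounds on $W^+$. ∎

*Proof of Lemma 3.5.* Let $W$ be the disjoint union of the graphs $G[P_i]$, with the natural hosts. Each edge of $G$ carries at most $\rho$ edges of $W$. Hence a round on $W$ takes $O(\rho)$ rounds on $G$.

We first aggregate over the trees of a forest contained in $W$. Consider the thin subgraph induced by the nodes of current forest degree at most two. Call one of its components *pendant* if it contains a node of forest degree at most one. A pendant component has at most one edge to the rest of its tree.

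Using $O(1)$ thin aggregations, each pendant component recognizes itself and combines its values. It passes the result over its outgoing edge, if there is one, and is removed. A component with no outgoing edge holds the answer for its whole tree.

Only nodes of degree at least three can lose edges without being removed. Such a node must lose at least two pendant components to reach degree at most one. The number of nodes of degree at most one therefore at least halves in each phase, and $O(\log n)$ phases suffice. Reversing the phases distributes the answers.

Finally, Borůvka's algorithm finds a spanning forest of $W$ using $O(\log n)$ forest aggregations. In each of its phases, every tree computes its least node identifier and then its least outgoing edge. One more forest aggregation solves the original instance. ∎

### A.2 Proofs from Section 4

*Proof of Lemma 4.1.* Let $d(v)$ be the minimum weight of a $u$–$v$ path, so that $d(u)=y_u$. For $0\le r\le\Delta/2$, define
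$$A_r:=\{v:d(v)\le r\},\qquad Z_r:=\{v:d(v)-y_v\le r<d(v)\}.$$
A neighbor $v$ of $A_r$ satisfies $d(v)\le r+y_v$, so it lies in $A_r\cup Z_r$. Along a lightest $u$–$w$ path, the intervals $[d(v)-y_v,d(v))$ partition $[0,d(w))$. Since $d(w)>\Delta$, the set $Z_r$ is nonempty.

Let $g(r):=1+\int_0^r|Z_t|\,dt$. A node contributes at most its weight to the integral, and only nodes of $A_r\cup Z_r$ contribute. Thus
$$g(r)\le1+y(A_r\cup Z_r)\le 2y(A_r\cup Z_r),\qquad g(\Delta/2)\le2n+1.$$
We have $g(0)=1$ and $g'(r)=|Z_r|$ except at finitely many points. Hence some $r\le\Delta/2$ satisfies
$$|Z_r|\le\frac{2\ln(2n+1)}{\Delta}\,g(r)\le\frac{\gamma\, y(A_r\cup Z_r)}\Delta .$$
There are only $O(n)$ distinct pairs $(A_r,Z_r)$, so we can find one by enumeration.

Repeat the argument from $w$. The two resulting sets $A$ are disjoint, since a common node would give a $u$–$w$ path of weight at most $\Delta$. One of them has at most $|V(C)|/2$ nodes. We return it together with its set $Z$. ∎
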